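# AUTOMATIC REGULARIZATION FOR ILL-POSED PROBLEMS WITH UNKNOWN NOISE COVARIANCE: THE EXACT NUMBER OF MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** - Let $A:\mathcal X\to\mathcal Y$ be a compact operator between Hilbert spaces with singular values of order $k^{-b}$. The right-hand side of $Ax=y$ is measured a fixed number $m\ge2$ of times with Gaussian noise. The covariance operator of the averaged noise has norm at most $\delta^2$ and is otherwise arbitrary. The covariance, the level $\delta$ and the smoothness of $x$ are all unknown.

We prove that the optimal mean square rate as $\delta\to0$ can be reached for all degrees of smoothness at once if and only if $m\ge4b+1$. In that case an explicit parameter choice reaches it without a logarithmic factor, and an associated estimator attains the exact minimax constant for white noise of known level. For smaller $m$ every estimator loses a power of $\delta$, and we determine all attainable exponents. If an event of vanishing probability may be discarded, two measurements always suffice.

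The upper bound on the rate extends to general linear regularization methods. Examples include numerical differentiation and downward continuation.

## 1. INTRODUCTION

When the gravity field is recovered from satellite data, its expansion in spherical harmonics has to be cut off at some degree. The best degree depends on the smoothness of the field and on the correlated measurement errors, and neither is known. It is natural to repeat the measurement and learn about the noise from the differences. Repetitions are expensive, so we ask how many are needed.

Our starting point is a theorem of Bauer [1, Theorem 2.6] on the balancing principle [11, 3, 12]. Suppose that the noise is white and that the $n$-th regularized solution has bias at most $n^{-r}$ and stochastic error at most $\delta n^a$. The theorem states that balancing with an estimated stochastic error gives

$$\sqrt{\mathbb E\|x_{n_*}-x\|^2}\le C\,(\ln\delta^{-1})\,\delta^{r/(r+a)}. \tag{1}$$

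It assumes that the ratio of estimated to true error, and its reciprocal, have exponential tails with a sufficiently large constant. Sample variances from $m$ measurements do not have this property. Already for one coefficient, the ratio falls below $1/\tau$ with probability of order $\tau^{-(m-1)}$.

For white noise of known level, the logarithm can be removed and the exact constant attained [6, 7]. Golubev [8] allows the level of the white noise to be unknown, and Spokoiny and Willrich [14] treat independent errors with unknown variances. Bauer [2] obtains the optimal order from two measurements, on average over a Gaussian random $x$ and for independent noise coefficients with power-law variances. Arbitrary unknown noise, not necessarily Gaussian, is treated by Harrach, Jahn and Potthast [9] and by Jahn [10]. There the number of measurements tends to infinity, and the adaptive rate in [10] holds in probability with an arbitrarily small loss in the exponent.

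We keep $m$ fixed, take $x$ deterministic and allow arbitrary correlations. For singular values of order $k^{-b}$ we prove the following.

- If $m\ge4b+1$, then (1) holds without the logarithm, without a hypothesis on the noise estimate, and uniformly over all covariances of norm at most $\delta^2$ (Theorem 2.4). An associated estimator attains the exact minimax constant (Theorem 2.7 and Corollary 2.8).
- If $m<4b+1$, no estimator satisfies even (1) for all $r$ and all such covariances. Corollary 2.6 determines the attainable exponents.
- For every $m\ge2$, the optimal bound holds outside an event of vanishing probability. It holds in full mean square if all coefficient variances are of order $\delta^2$, as they are for white noise.

To our knowledge, the threshold, the attainable exponents and the exact constant under an arbitrary unknown covariance are new.

Several ingredients come from earlier work. Penalized blockwise Stein shrinkage, weakly geometric blocks and the comparison with monotone filters follow Cavalier and Tsybakov [7]. Sample variances in the direction of estimated mean vectors appear as penalties in Blanchard, Fermanian and Marienwald [4], who recover James–Stein behavior with unknown covariance when the effective dimension is large. Our lower bound is a constrained-risk argument in the tradition of [11, 5]. The main new tool is Lemma 2.2, which bounds the probability of accepting noise as signal uniformly over all covariances.

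## 2. PARAMETER SELECTION FOR REGULARIZATION

### 2.1. Preliminaries and Notation

Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces with orthonormal bases $\{u_k\}$, $\{v_k\}$, and let $Au_k=s_kv_k$ with $s_k\ge s_{k+1}>0$. For a random vector $Z$ write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. Constants hidden in $\lesssim$ and $\asymp$ may depend on $m$ and other fixed parameters. They never depend on the noise level, the particular solution and covariance, or a running index.

**Definition 2.1 (Repeated Measurements)**
*Let $m\ge2$ and $\nu=m-1$. We observe $y_i=Ax+\xi_i$, $i=1,\dots,m$. The $\xi_i$ are independent centered Gaussian processes on $\mathcal Y$ with*
$$\mathbb E\langle\xi_i,v\rangle\langle\xi_i,v'\rangle=m\langle\Gamma v,v'\rangle,$$
*where $\Gamma$ is an unknown bounded, self-adjoint, nonnegative operator.*

Thus $\Gamma$ is the covariance of the mean $\bar y$, and white noise means $\Gamma=\delta^2I$. Apply to $(y_1,\dots,y_m)$ an orthogonal matrix with first row $m^{-1/2}(1,\dots,1)$ and divide by $\sqrt m$. This produces the observations
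$$\bar y=Ax+\zeta_0\quad\text{and}\quad\zeta_1,\dots,\zeta_\nu,$$
where $\zeta_0,\dots,\zeta_\nu$ are independent, centered and Gaussian with covariance $\Gamma$. For $m=2$ we may take $\zeta_1=(y_1-y_2)/2$.

Let $R_n:\mathcal Y\to\mathcal X$, $n\ge1$, be linear Hilbert–Schmidt regularization operators, and let $R_0=0$. The regularized solution $x_n=R_n\bar y$ has covariance $K_n=R_n\Gamma R_n^*$.

### 2.2. Regularization with all Information

**Assumption 2.1**
*Fix $0<b\le a$. For some $r,L>0$ and $0<\delta\le1$, the pair $(x,\Gamma)$ belongs to the class $\mathcal M(r,L,\delta)$ defined by $\|x\|\le L$ and*
$$\|x-R_nAx\|\le Ln^{-r},\qquad \operatorname{tr}K_n\le\delta^2n^{2a},\qquad\|K_n\|\le\delta^2n^{2b}\qquad(n\ge1). \tag{2}$$

**Remark**
The first two conditions in (2) are the polynomial case of [1, Assumption 2.1]. The third follows from the second when $b=a$.

We speak of the *standard case* when $s_k\asymp k^{-b}$, $R_n$ is the spectral cut-off after $n$ terms, and $\Gamma\le\delta^2I$. The two noise conditions then hold with $a=b+\frac12$, after multiplying $\delta$ by a constant.

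An *estimator* is a measurable function $\hat x$ of the data. It does not depend on $\delta$ or $\Gamma$. We say that it *has exponent $p>0$ at $r$* if $\|\hat x-x\|_2\lesssim\delta^p$ on $\mathcal M(r,1,\delta)$ for all $\delta\le1$.

The next assumption is used only for lower bounds. It holds in the standard case.

**Assumption 2.2**
*We have $R_ny=\sum_{k\le\ell(n)}s_k^{-1}\langle y,v_k\rangle u_k$ with $\ell$ nondecreasing. For some $c_1\in(0,1]$ and infinitely many $n$, the set $I_n=\{k:\ell(n)<k\le\ell(2n)\}$ has at least $c_1n^{2(a-b)}$ elements.*

Under this assumption, let $H\subset I_n$ with $|H|\le2n^{2(a-b)}$, and put
$$\Gamma_{H,\sigma}=m^{-1}\sigma^2\sum_{k\in H}s_k^2\,v_k\otimes v_k.$$
For this covariance the variables $s_k^{-1}\langle y_i,v_k\rangle$, $k\in H$, are independent with law $N(\langle x,u_k\rangle,\sigma^2)$. Moreover,
$$x\in\operatorname{span}\{u_k:k\in H\},\quad\|x\|\le(2n)^{-r},\quad\sigma\le\delta n^b\quad\Longrightarrow\quad(x,\Gamma_{H,\sigma})\in\mathcal M(r,1,\delta). \tag{3}$$
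Indeed, the bias at level $n'$ is at most $\|x\|$ and vanishes for $n'\ge2n$. The operator $K_{n'}$ vanishes for $n'\le n$, and it always has norm at most $\sigma^2/2$ and trace at most $|H|\sigma^2/2$.

Our lower bounds use only the pairs (3). In the standard case these satisfy $\|\Gamma_{H,\sigma}\|\lesssim\delta^2$, so the lower bounds also hold for the noise class $\Gamma\le\delta^2I$.

We first record the classical benchmark.

**Lemma 2.1**
*For $n=\lceil\delta^{-1/(r+a)}\rceil$ we have $\|x_n-x\|_2\lesssim\delta^{r/(r+a)}$ on $\mathcal M(r,L,\delta)$. Under Assumption 2.2, no estimator has an exponent larger than $r/(r+a)$ at $r$, even if it is told $\delta$ and $\Gamma$.*

**Proof**
The first claim follows from $\|x_n-x\|_2^2\le L^2n^{-2r}+\delta^2n^{2a}$.

For the second, take $n$ as in Assumption 2.2 and choose
$$|H|=\lceil c_1n^{2(a-b)}\rceil,\qquad\sigma^2|H|=(2n)^{-2r},\qquad\delta=\sigma n^{-b}\asymp n^{-r-a}.$$
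Let $x=\sigma\sum_{k\in H}\pm u_k$ with independent uniform signs, so that (3) applies. By independence, the Bayes mean square error is $c_m\sigma^2|H|$. Here $c_m>0$ is the Bayes error for one sign observed $m$ times in standard Gaussian noise. An exponent $p$ therefore requires $n^{-r}\lesssim n^{-p(r+a)}$ for infinitely many $n$. q.e.d.

### 2.3. Regularization without Known Smoothness and Covariance

Choose a grid $0=n_0<n_1<\cdots$ and numbers $q\in(0,1]$, $\varepsilon_j\in(0,1]$ and $w_j>0$. For $j\ge1$ put
$$\Delta_j=R_{n_j}-R_{n_{j-1}},\qquad d_j=\Delta_j\bar y,\qquad V_j=\|d_j\|^2.$$
The increment $d_j$ has mean $\theta_j=\Delta_jAx$ and covariance $\Sigma_j=\Delta_j\Gamma\Delta_j^*$. Write $T_j=\operatorname{tr}\Sigma_j$ and $\lambda_j=\|\Sigma_j\|$.

We estimate both the total noise in $d_j$ and the noise in the direction of $d_j$:
$$\hat T_j=\frac1\nu\sum_{i=1}^\nu\|\Delta_j\zeta_i\|^2,\qquad\hat\lambda_j=\frac1\nu\sum_{i=1}^\nu\Big\langle\Delta_j\zeta_i,\frac{d_j}{\|d_j\|}\Big\rangle^2.$$
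Then we define
$$D_j=w_j\big[V_j^{1-q}(1+V_j)^q\big]^{2/\nu},\qquad\tilde\theta_j=\Big(1-\frac{(1+\varepsilon_j)\hat T_j+D_j\hat\lambda_j}{V_j}\Big)_+d_j,\qquad\tilde x=\sum_{j\ge1}\tilde\theta_j. \tag{4}$$
If $d_j=0$, we set $\hat\lambda_j=0$ and $\tilde\theta_j=0$. Convergence of the series is part of the proofs below. The regularization parameter is
$$n_*=\min\Big\{n\ge1:\ \|x_n-\tilde x\|\le2\inf_{l\ge1}\|x_l-\tilde x\|\Big\}. \tag{5}$$
This set can be empty only if $\tilde x$ is a limit of regularized solutions. In that case we put $x_{n_*}=\tilde x$.

**Remark**
The motivation for (4) is as follows. If the noise is spread over many directions, $\hat T_j$ is reliable. If it is concentrated in a few, $\hat T_j$ may be far too small. But then an increment consisting of noise points along those directions, and the second term of the threshold protects against it. Since $\mathbb E\hat\lambda_j\le\lambda_j$, a weight $D_j$ as large as $n_j^{2(a-b)}$ costs nothing in the rate. The dependence of $D_j$ on $V_j$ replaces an a priori upper limit for the parameter.

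In the next two lemmas we fix $j$ and drop it from the notation. Put $\gamma=\varepsilon/24$ and
$$B=\big\{V>(1+\varepsilon)\hat T+D\hat\lambda,\ \ \|\theta\|\le\gamma\|d\|\big\}.$$
On $B$, an increment that is mostly noise is retained. If $\lambda=0$, then almost surely $\tilde\theta=\theta$ and $B$ does not occur, so we assume $\lambda>0$. In both lemmas $C$ depends only on $\nu$.

**Lemma 2.2**
*For every $\theta$, every $\Sigma$ and every $t\in[0,1]$,*
$$\mathbb E\big[V^tD^{\nu/2}\mathbf 1_B\big]\le C\varepsilon^{-\nu-3}\lambda^t\exp\Big(-\frac{\gamma^2T}{2\lambda}\Big). \tag{6}$$

**Proof**
We split $B$ according to the part of the spectrum of $\Sigma$ that carries the direction $f=d/\|d\|$. On each piece we condition on $d$ and change the law of the vectors $\eta_i=\Delta\zeta_i$, $1\le i\le\nu$, which are independent of $d$.

*Part 1: (Splitting)*
For $k\ge0$ let
$$\beta_k=2^k\gamma/\lambda,\qquad\phi_k=\langle\beta_k\Sigma(I+\beta_k\Sigma)^{-1}f,f\rangle.$$
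Then $\phi_0\le\gamma$ and $\phi_k\le2\phi_{k-1}$. Also $\phi_k\uparrow\|Pf\|^2$, where $P$ projects onto the closure of the range of $\Sigma$.

Almost surely $(I-P)d=(I-P)\theta$. On $B$ we therefore have $\|Pf\|^2\ge1-\gamma^2>\gamma$. Taking the first $k$ with $\phi_k>\gamma$ shows that, up to a null set, $B$ is covered by the events
$$G_k=\{d\ne0,\ \|\theta\|\le\gamma\|d\|,\ \gamma<\phi_k\le2\gamma\},\qquad k\ge1.$$
Each $G_k$ depends only on $d$.

Fix $k$ and write $\beta=\beta_k$. With $\mu_l$ the eigenvalues of $\Sigma$, put
$$Q=\beta\|(I+\beta\Sigma)^{-1/2}(d-\theta)\|^2,\qquad\Pi_k=\prod_l(1+\beta\mu_l)<\infty.$$
On $G_k$,
$$\sqrt{Q/\beta}\ge\sqrt{1-\phi_k}\,\|d\|-\|\theta\|\ge(1-3\gamma)\|d\|.$$
Hence $\beta V\le Q/(1-\varepsilon/4)\le2Q$. Since $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2\ge(1-\varepsilon/3)^{-1}$, we obtain on $B\cap G_k$
$$\beta\hat T\le(1-\varepsilon/3)Q,\qquad\beta\hat\lambda\le2Q/D.$$
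Consequently
$$\mathbf 1_{B\cap G_k}\le\mathbf 1_{G_k}\,e^{(1-\varepsilon/3)Q/2}\,e^{-\beta\hat T/2}\,\mathbf 1\{\beta\hat\lambda\le2Q/D\}. \tag{7}$$

*Part 2: (Conditioning on $d$)*
Given $d$, the quantities $f,Q,D,V$ are fixed. By Bernoulli's inequality,
$$\mathbb Ee^{-\beta\hat T/2}=\prod_l(1+\beta\mu_l/\nu)^{-\nu/2}\le\Pi_k^{-1/2}.$$
Under the probability measure with density proportional to $e^{-\beta\hat T/2}$, the $\eta_i$ are independent centered Gaussian vectors with covariance $\Sigma(I+\beta\Sigma/\nu)^{-1}$. On $G_k$, each $\sqrt\beta\langle\eta_i,f\rangle$ then has variance at least $\phi_k>\gamma$.

The event $\beta\hat\lambda\le2Q/D$ forces all $\nu$ of these variables to have modulus at most $\sqrt{2\nu Q/D}$. Under the new measure its probability is therefore at most $(2\nu Q/(\gamma D))^{\nu/2}$. From (7) we get
$$\mathbb P(B\cap G_k\mid d)\le\mathbf 1_{G_k}\,e^{(1-\varepsilon/3)Q/2}\,\Pi_k^{-1/2}\Big(\frac{2\nu Q}{\gamma D}\Big)^{\nu/2}.$$

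*Part 3: (Integration and summation)*
On $G_k$ we have $V\le2\lambda Q/\gamma$. Furthermore $Q^{t+\nu/2}\le C\varepsilon^{-1-\nu/2}e^{\varepsilon Q/12}$. With $\kappa=1-\varepsilon/6$ it follows that
$$\mathbb E\big[V^tD^{\nu/2}\mathbf 1_{B\cap G_k}\big]\le C\varepsilon^{-\nu-2}\lambda^t\,\Pi_k^{-1/2}\,\mathbb Ee^{\kappa Q/2}.$$
We can write $Q=\sum_lp_lZ_l^2$ with independent standard normal $Z_l$ and $p_l=\beta\mu_l/(1+\beta\mu_l)$. Since $1-\kappa p_l\ge(1-p_l)^\kappa$,
$$\mathbb Ee^{\kappa Q/2}=\prod_l(1-\kappa p_l)^{-1/2}\le\Pi_k^{\kappa/2}.$$
The contribution of $G_k$ is thus at most $C\varepsilon^{-\nu-2}\lambda^t\Pi_k^{-2\gamma}$.

Now $\Pi_k\ge\beta_k\lambda=2^k\gamma$. Because $\ln(1+z)\ge z/2$ on $[0,1]$, we also have $\Pi_k\ge\prod_l(1+\beta_0\mu_l)\ge\exp(\gamma T/(2\lambda))$. Using each bound for one factor $\Pi_k^{-\gamma}$ gives
$$\sum_{k\ge1}\Pi_k^{-2\gamma}\le e^{-\gamma^2T/(2\lambda)}\,\gamma^{-\gamma}\sum_{k\ge1}2^{-k\gamma}\le\frac{2}{\gamma\ln2}\,e^{-\gamma^2T/(2\lambda)}.$$
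This proves (6). q.e.d.

Let $g=\|\theta\|^2$ and $\omega=g/(g+T)$. Among all deterministic multiples of $d$, the vector $\omega d$ has the least mean square error, namely $gT/(g+T)\le T$.

**Lemma 2.3**
*We have*
$$\|\tilde\theta-\omega d\|_2\le7\sqrt\lambda+\sqrt{\varepsilon T+\lambda\,\mathbb ED},\qquad\|\tilde\theta\|_2\le7\sqrt\lambda+\|\theta\|. \tag{8}$$
*Outside $B$ we have $\|\tilde\theta\|\le24\|\theta\|/\varepsilon$, while*
$$\mathbb E\big[\|\tilde\theta\|^2\mathbf 1_B\big]\le C\varepsilon^{-\nu-3}w^{-\nu/2}\min(1,\lambda)^q\exp\Big(-\frac{\gamma^2T}{2\lambda}\Big). \tag{9}$$
*If $q=1$, then also $\mathbb P(B)\le C\varepsilon^{-\nu-3}w^{-\nu/2}$.*

**Proof**
Let $S=(1-\hat T/V)_+d$. The function $z\mapsto(1-z^2)_+$ is 2-Lipschitz. Evaluating it at $\sqrt{\hat T/V}$ and at $\sqrt{T/(g+T)}$ gives
$$\|S-\omega d\|\le2\big|\sqrt{\hat T}-\sqrt T\big|+2\big|\sqrt V-\sqrt{g+T}\big|.$$
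For a nonnegative random variable $W$ with positive mean, $\mathbb E(\sqrt W-\sqrt{\mathbb EW})^2\le\operatorname{Var}W/\mathbb EW$. Here $\mathbb E\hat T=T$, $\mathbb EV=g+T$, and
$$\operatorname{Var}\hat T=\tfrac2\nu\operatorname{tr}\Sigma^2\le2\lambda T,\qquad\operatorname{Var}V=2\operatorname{tr}\Sigma^2+4\langle\Sigma\theta,\theta\rangle\le4\lambda(g+T).$$
Hence $\|S-\omega d\|_2\le(2\sqrt2+4)\sqrt\lambda\le7\sqrt\lambda$. Next,
$$\|\tilde\theta-S\|^2\le\frac{\min(V,\ \varepsilon\hat T+D\hat\lambda)^2}{V}\le\varepsilon\hat T+D\hat\lambda.$$
Since $\mathbb E(\hat\lambda\mid d)\le\lambda$, the first bound in (8) follows. The second follows from $\|\tilde\theta\|\le\|S\|$ and $\|\omega d\|_2\le\|\theta\|$.

Outside $B$, either $\tilde\theta=0$ or $\|\tilde\theta\|\le\|d\|<\|\theta\|/\gamma$. For (9), note that
$$\|\tilde\theta\|^2\le V=w^{-\nu/2}D^{\nu/2}\Big(\frac V{1+V}\Big)^q\le w^{-\nu/2}D^{\nu/2}\min(1,V^q),$$
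and apply (6) with $t=0$ and with $t=q$. If $q=1$, then $D\ge w$, and (6) with $t=0$ bounds $\mathbb P(B)$. q.e.d.

The main theorem involves the quantity
$$\alpha_q(r)=\max\Big\{a,\ b+\frac2{m-1}\big(qb-(1-q)r\big)\Big\}. \tag{10}$$

**Theorem 2.4**
*Take $n_j=2^j$ and $\varepsilon_j=1$ for $j\ge1$. For all $r,L>0$, the following bounds hold uniformly on $\mathcal M(r,L,\delta)$, $0<\delta\le1$.*

*(a) For $q\in(0,1]$ and $w_j=n_j^{4qb/\nu}$,*
$$\sqrt{\mathbb E\|x_{n_*}-x\|^2}\lesssim\delta^{r/(r+\alpha_q(r))}+\delta^q(1+\ln\delta^{-1}).$$

*(b) In particular, $q=1$ gives*
$$\sqrt{\mathbb E\|x_{n_*}-x\|^2}\lesssim\delta^{r/(r+\alpha_1)},\qquad\alpha_1=\max\Big\{a,\ b\,\frac{m+1}{m-1}\Big\}. \tag{11}$$
*This is the rate $\delta^{r/(r+a)}$ whenever $(m-1)a\ge(m+1)b$. In the standard case this condition reads $m\ge4b+1$.*

*(c) Suppose that $b<a$ and that $T_j\ge c_0\delta^2n_j^{2a}$ for all $j$, with a fixed $c_0>0$. Then $q=1$ and $w_j=1$ give the rate $\delta^{r/(r+a)}$ for every $m\ge2$.*

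**Proof**
Let $\alpha=\alpha_q(r)$ and $N=\delta^{-1/(r+\alpha)}$, so that $\delta N^\alpha=N^{-r}$. We apply the triangle inequality to $\theta_j$, and to $\Delta_j\Gamma^{1/2}$ in the Hilbert–Schmidt and operator norms. By Assumption 2.1,
$$x=\sum_j\theta_j,\qquad\|\theta_j\|\lesssim n_j^{-r},\qquad T_j\le4\delta^2n_j^{2a},\qquad\lambda_j\le4\delta^2n_j^{2b}.$$

*Part 1: ($n_j\le N$)*
Since $\alpha\ge a$, we have $\mathbb EV_j=\|\theta_j\|^2+T_j\lesssim n_j^{-2r}$. As $d_j$ is Gaussian, $\mathbb EV_j^t\le C_t(\mathbb EV_j)^t$ for every $t>0$. Therefore
$$\mathbb ED_j\lesssim w_j\,\mathbb E\big(V_j^{2(1-q)/\nu}+V_j^{2/\nu}\big)\lesssim n_j^{4(qb-(1-q)r)/\nu}.$$
By (10) this gives $\lambda_j\mathbb ED_j\lesssim\delta^2n_j^{2\alpha}$. From (8) and $\|\omega_jd_j-\theta_j\|_2\le\sqrt{T_j}$ we get $\|\tilde\theta_j-\theta_j\|_2\lesssim\delta n_j^\alpha$. The sum of these terms is $\lesssim\delta N^\alpha=N^{-r}$.

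*Part 2: ($n_j>N$)*
The bounds of Lemma 2.3 outside and on $B_j$ give
$$\|\tilde\theta_j-\theta_j\|_2\lesssim n_j^{-r}+n_j^{-qb}\min(1,\delta n_j^b)^q=n_j^{-r}+\min(n_j^{-b},\delta)^q.$$
The sum of these terms is $\lesssim N^{-r}+\delta^q(1+\ln\delta^{-1})$.

It follows that the series for $\tilde x$ converges absolutely almost surely, and that $\|\tilde x-x\|_2$ obeys the bound in (a). By (5), for every $n$,
$$\|x_{n_*}-x\|\le\|\tilde x-x\|+2\|x_n-\tilde x\|\le3\|\tilde x-x\|+2\|x_n-x\|.$$
For $n=\lceil N\rceil$ we have $\|x_n-x\|_2\lesssim N^{-r}$. This proves (a). Part (b) follows because $r/(r+\alpha_1)<1$.

For (c), repeat the argument with $\alpha=a$. In Part 1 we now have $\mathbb ED_j\lesssim1$. In Part 2 we have $T_j/\lambda_j\gtrsim n_j^{2(a-b)}$, so by (9) the second term can be replaced by $\delta n_j^b\exp(-cn_j^{2(a-b)})$ for some $c>0$. These terms sum to $O(\delta)$. q.e.d.

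**Remark**
The rule uses none of $\delta,\Gamma,r,L,a$. Part (c) includes the standard case with white noise. The proof also shows that (4) and (5) may be truncated at any deterministic grid point $n_J\ge N$.

### 2.4. Necessary Number of Measurements

We now show that (10) is a limit for all estimators, including those that are not parameter choice rules.

**Theorem 2.5**
*Let Assumption 2.2 hold. If an estimator has exponent $p$ at $r$ and exponent $q$ at some $r'$, then*
$$p\le\frac r{r+\alpha_q(r)}.$$

**Proof**
By Lemma 2.1, $r/p\ge r+a\ge r+b$. It remains to treat the second entry in (10). We show that an estimator which detects one small coefficient must sometimes mistake stronger noise for it.

Let $C_0$ be the constant in the bound with exponent $p$. Take a large $n$ with $I_n\ne\emptyset$, and choose $k\in I_n$. Define $t,\delta,\sigma$ by
$$t=\tfrac12(2n)^{-r},\qquad C_0\delta^p=t/4,\qquad\sigma=\min(t,\delta n^b).$$
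Since $r/p\ge r+b$, we have $\sigma\asymp n^{b-r/p}$. By (3),
$$(\mu u_k,\Gamma_{\{k\},\sigma})\in\mathcal M(r,1,\delta)\quad(t\le\mu\le2t),\qquad(0,\Gamma_{\{k\},t})\in\mathcal M(r',1,tn^{-b}).$$
Call the corresponding laws $\mathbb P_\mu$ and $\mathbb P_0$. Under each of them, the data reduce to $z=(s_k^{-1}\langle y_i,v_k\rangle)_{i\le m}\in\mathbb R^m$. The entries are independent, with law $N(\mu,\sigma^2)$ under $\mathbb P_\mu$ and $N(0,t^2)$ under $\mathbb P_0$. Let
$$G=\{z:\ \|\hat x(z)\|\ge t/2,\ |z|^2\le20mt^2\}.$$
We have $\mathbb E_\mu\|\hat x-\mu u_k\|^2\le t^2/16$ and $\mathbb E_\mu|z|^2\le5mt^2$. Two applications of Markov's inequality give $\mathbb P_\mu(G)\ge\frac12$.

Average $\mathbb P_\mu$ uniformly over $\mu\in[t,2t]$. Bound $m-1$ of the Gaussian factors by their maximum and integrate the remaining one in $\mu$. This shows that the averaged density is at most $t^{-1}(2\pi\sigma^2)^{-\nu/2}$. On $G$, the density of $\mathbb P_0$ is at least $(2\pi t^2)^{-m/2}e^{-10m}$. Hence
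$$\mathbb P_0(G)\ge\frac{e^{-10m}}{2\sqrt{2\pi}}\Big(\frac\sigma t\Big)^\nu.$$
The exponent $q$ at $r'$ now yields
$$t^2(\sigma/t)^\nu\lesssim\mathbb E_0\|\hat x\|^2\lesssim(tn^{-b})^{2q}.$$
This holds for infinitely many $n$, so $-2r+\nu(b+r-r/p)\le-2q(r+b)$. Equivalently,
$$\frac rp\ge r+b+\frac2\nu\big(qb-(1-q)r\big).$$
q.e.d.

**Corollary 2.6**
*Let Assumption 2.2 hold. Let $U\subset(0,\infty)$ be nonempty, let $p:U\to(0,1)$ be any function, and put $q=\sup_Up$. The following are equivalent.*

- *A single estimator has, at every $r\in U$, all exponents smaller than $p(r)$.*
- *$p(r)\le r/(r+\alpha_q(r))$ for every $r\in U$.*

*A single estimator has exponent $r/(r+a)$ at every $r>0$ if and only if $(m-1)a\ge(m+1)b$, that is, $m\ge4b+1$ in the standard case. The condition remains necessary if logarithmic losses are allowed.*

**Proof**
The second statement implies the first by Theorem 2.4(a). The converse follows from Theorem 2.5, because $\alpha_q(r)$ is continuous in $q$.

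For $p(r)=r/(r+a)$ on $(0,\infty)$ we have $q=1$, so the condition becomes $\alpha_1=a$. When it holds, Theorem 2.4(b) attains the exponent itself. q.e.d.

**Remark**
The obstruction does not depend on degenerate noise. In the standard case, give all other coefficients of the $y_i$ independent errors of variance $\sigma^2s_k^2$ under both hypotheses in Theorem 2.5. The ratio of densities is unchanged, and the noise levels change only by constant factors. Then $\mathbb P_\mu$ has white noise, and $\mathbb P_0$ has white noise with a single noisier coefficient.

For $b=a$, the condition of the corollary fails for every $m$. Thus, with an unknown covariance, bounds on bias and total variance alone cannot give (1) for all $r$ from a fixed number of measurements.

### 2.5. Regularization with the Optimal Constant

We stay in the standard case, with $a=b+\frac12$. Let $\mathcal W(r,L,\delta)$ consist of the pairs $(x,\Gamma)$ with $\Gamma\le\delta^2I$ and $x$ as in Assumption 2.1. Define
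$$\mathcal O(x,\Gamma)=\inf_{1\ge h_1\ge h_2\ge\cdots\ge0}\ \sum_k\Big[(1-h_k)^2\langle x,u_k\rangle^2+h_k^2s_k^{-2}\langle\Gamma v_k,v_k\rangle\Big]. \tag{12}$$
This is the mean square error of the best monotone filter $\sum_kh_ks_k^{-1}\langle\bar y,v_k\rangle u_k$, chosen with knowledge of $x$ and $\Gamma$. The competitors include spectral cut-off and Tikhonov regularization with any parameter.

**Theorem 2.7**
*Define $\tilde x$ by (4) with $q=1$, $n_j=\lfloor e^{\sqrt j}\rfloor$, $\varepsilon_j=j^{-2}$ and $w_j=n_jj^{-2}$ for $j\ge1$. For all $r,L>0$, the following statements hold as $\delta\to0$, uniformly on $\mathcal W(r,L,\delta)$.*

*(a) For every $m\ge2$ there are events $\Omega$ with $\mathbb P(\Omega)\to1$ such that*
$$\mathbb E\big[\|\tilde x-x\|^2\mathbf 1_\Omega\big]\le\mathcal O(x,\Gamma)+o\big(\delta^{2r/(r+a)}\big). \tag{13}$$

*(b) If $m\ge4b+1$, then (13) holds without the indicator. The same is true for every $m\ge2$ on the subclass where $\langle\Gamma v_k,v_k\rangle\ge c_0\delta^2$ for all $k$, with a fixed $c_0>0$.*

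**Proof**
The grid is strictly increasing, $n_j/n_{j-1}\to1$, and $n_j-n_{j-1}\asymp n_jj^{-1/2}$. Hence
$$\|\theta_j\|\lesssim n_j^{-r},\qquad\lambda_j\lesssim\delta^2n_j^{2b},\qquad T_j\lesssim\delta^2n_j^{2a}j^{-1/2}.$$
Also $\sum_jj^tn_j^{-\tau}<\infty$ for all $t,\tau>0$. By Lemma 2.3,
$$\mathbb P(B_j)\lesssim j^{3\nu+6}n_j^{-\nu/2},\qquad\|\tilde\theta_j\|\lesssim j^2n_j^{-r}\ \text{ outside }B_j. \tag{14}$$
The Borel–Cantelli lemma shows that the series for $\tilde x$ converges almost surely.

Let $N=\delta^{-1/(r+a)}$, so that $\delta^2N^{2a}=N^{-2r}$. Fix $M\ge1$. Let $J$ and $J'$ be the first indices with $n_J\ge MN$ and $n_{J'}\ge N^{1+1/(4b)}$. For small $\delta$ we have $J\le J'\lesssim\ln^2N$ and $n_J\le2MN$. Put
$$x^\circ=\sum_{j\le J}\omega_jd_j,\qquad\Omega=\bigcap_{j>J'}B_j^c.$$
The event $\Omega$ does not depend on $M$, and $\mathbb P(\Omega)\to1$ by (14).

*Part 1: (The error of $x^\circ$)*
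Given a monotone filter $h$, put $\bar h_j=h_{n_{j-1}+1}$. Then $\bar h_{j+1}\le h_k\le\bar h_j$ for $n_{j-1}<k\le n_j$. By the optimality of $\omega_j$,
$$\|\omega_jd_j-\theta_j\|_2^2\le\big[(1-\bar h_j)^2\|\theta_j\|^2+\bar h_{j+1}^2T_j\big]+(\bar h_j^2-\bar h_{j+1}^2)T_j.$$
The bracket is at most the contribution of block $j$ to the sum in (12). The nonnegative differences $\bar h_j^2-\bar h_{j+1}^2$ sum to at most one. Since the blocks are orthogonal,
$$\|x^\circ-x\|_2^2\le\mathcal O(x,\Gamma)+\max_{j\le J}T_j+L^2(MN)^{-2r}. \tag{15}$$
Here $\max_{j\le J}T_j=o(\delta^2n_J^{2a})=o(N^{-2r})$.

*Part 2: (The distance from $\tilde x$ to $x^\circ$)*
By orthogonality,
$$\|\tilde x-x^\circ\|^2=\sum_{j\le J}\|\tilde\theta_j-\omega_jd_j\|^2+\sum_{J<j\le J'}\|\tilde\theta_j\|^2+\sum_{j>J'}\|\tilde\theta_j\|^2.$$
Note first that $\sum_{j\le J'}\lambda_j\lesssim J'\delta^2N^{2b+1/2}=o(N^{-2r})$.

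For $j\le J$ and small $\delta$ we have $\mathbb EV_j\le L^2+1$, and so $\mathbb ED_j\lesssim w_j$. By (8), the first sum has expectation
$$\lesssim\sum_{j\le J}\lambda_j+\delta^2n_J^{2a}\sum_{j\le J}j^{-2}(n_j/n_J)^{2a}=o(N^{-2r}).$$
The last step uses dominated convergence as $J\to\infty$.

By the second bound in (8), the second sum has expectation at most $2L^2(MN)^{-2r}+o(N^{-2r})$.

For the third sum, (14) gives, with a sufficiently small $\tau>0$,
$$\sum_{j>J'}\|\tilde\theta_j\|^2\mathbf 1_{B_j^c}\lesssim\sum_{j>J'}j^4n_j^{-2r}\lesssim n_{J'}^{-2r+\tau}=o(N^{-2r}).$$
Combining these bounds with (15), we obtain
$$\|(\tilde x-x)\mathbf 1_\Omega\|_2\le\sqrt{\mathcal O(x,\Gamma)}+\big(3LM^{-r}+o(1)\big)N^{-r}.$$
By Lemma 2.1, $\mathcal O(x,\Gamma)\lesssim N^{-2r}$. Squaring, letting $\delta\to0$ and then $M\to\infty$ proves (a).

*Part 3: (Removing the indicator)*
It remains to bound $\sum_j\mathbb E[\|\tilde\theta_j\|^2\mathbf 1_{B_j}]$. Choose $p$ with $r/(r+a)<p<1$. By (9) and $\min(1,\lambda_j)\le\lambda_j^p$, this sum is
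$$\lesssim\delta^{2p}\sum_{j:\,\lambda_j>0}j^{3\nu+6}\,n_j^{2bp-\nu/2}\exp\Big(-\frac{T_j}{1152\,j^4\lambda_j}\Big).$$
If $m\ge4b+1$, then $\nu/2\ge2b>2bp$, and the series is uniformly bounded. On the subclass in (b) we have $T_j/\lambda_j\gtrsim n_jj^{-1/2}$, so the series is uniformly bounded for every $m\ge2$. Since $\delta^{2p}=o(N^{-2r})$, (b) follows. q.e.d.

Now let $s_k=k^{-b}$ and $\mathcal E=\{x:\sum_kk^{2r}\langle x,u_k\rangle^2\le L^2\}$. Let $\mathcal P(\delta)$ be the minimax mean square error on $\mathcal E$ when $\Gamma=\delta^2I$ and $\delta,r,L$ are known. In that model $\bar y$ is sufficient.

We use Pinsker's theorem [13], see also [7], in the following form. One has $\mathcal P(\delta)\asymp\delta^{2r/(r+a)}$, and for a suitable $\kappa_\delta>0$ the filter $h_k=(1-\kappa_\delta k^r)_+$ has maximal mean square error $(1+o(1))\mathcal P(\delta)$ on $\mathcal E$.

**Corollary 2.8**
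*If $s_k=k^{-b}$ and $m\ge4b+1$, the estimator of Theorem 2.7 satisfies, for all $r,L>0$,*
$$\sup_{x\in\mathcal E}\ \sup_{\Gamma\le\delta^2I}\ \mathbb E\|\tilde x-x\|^2=(1+o(1))\,\mathcal P(\delta).$$

**Proof**
All these pairs lie in $\mathcal W(r,L,\delta)$. Pinsker's filter is monotone, and the sum in (12) is largest for $\Gamma=\delta^2I$. So $\mathcal O(x,\Gamma)\le(1+o(1))\mathcal P(\delta)$ uniformly, and Theorem 2.7(b) gives the upper bound. The lower bound holds because $\Gamma=\delta^2I$ is admitted. q.e.d.

## 3. EXAMPLES

### 3.1. Ordinarily Ill-Posed Problems

The table gives the least $m\ge2$ for which the optimal rate is attainable for all $r$ and all $\Gamma\le\delta^2I$.

| Problem | $b$ | Measurements |
|---|---|---|
| Radon inversion on the disc | 1/4 | 2 |
| Abel's equation of order 1/2 | 1/2 | 3 |
| First derivative | 1 | 5 |
| Second derivative | 2 | 9 |

For the first derivative, the optimal exponent is $r/(r+3/2)$. With two, three and four measurements, (11) gives $r/(r+3)$, $r/(r+2)$ and $r/(r+5/3)$. By Corollary 2.6, these cannot be improved at any $r$ by an estimator whose exponents tend to 1 as $r\to\infty$.

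### 3.2. Downward Continuation

Here the singular values are $\varrho^l$ with multiplicity $2l+1$, where $\varrho<1$ is the ratio of the Earth's radius to that of the orbit. Let $R_n$ keep the degrees with $\varrho^l\ge1/n$. The bias condition in (2) then describes exponentially decaying coefficients.

For $\Gamma\le\delta^2I$ we have $\|K_n\|\le\delta^2n^2$ and $\operatorname{tr}K_n\lesssim\delta^2n^2(1+\ln n)$. We may therefore take $b=1$ and any $a>1$, and (11) gives the exponent
$$\frac{r}{r+\frac{m+1}{m-1}}.$$

Assumption 2.2 holds with $a=b=1$. The pairs (3) satisfy $\Gamma\le\delta^2I$, because $s_k<1/n$ for $k\in I_n$. By the proof of Theorem 2.5, this exponent is again the best possible among estimators whose exponents tend to 1. With all information, the exponent is $r/(r+1)$ up to logarithms. No fixed number of measurements recovers it for all $r$ and all covariances.

## 4. DISCUSSION AND OUTLOOK

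A fixed number of measurements cannot determine an arbitrary covariance. For an ordinarily ill-posed problem, $\lceil4b+1\rceil$ of them nevertheless give the same asymptotic worst-case error as full knowledge of the noise and the smoothness. Below this number, Theorem 2.7(a) shows that the unavoidable loss can be confined to rare events, on which noise is accepted as signal.

The results concern fixed $m$ and $\delta\to0$. We have not tested the rule numerically, and the convergence in Theorem 2.7 may be slow. The lower bounds are proved for classes defined through spectral cut-off. Gaussianity is used both for the independence of the mean from the differences and in Lemma 2.2. It remains open whether the same threshold holds for wider classes of noise, such as log-concave laws.
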